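# Local Max Matching under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local max matching algorithm needs logarithmically many iterations and linear work if its edge weights are drawn at random in every iteration. We determine how much of this survives when arbitrary weights from $[0,1]$ are perturbed by independent noise with a common log-concave density. The answer depends on one parameter $L$ of the upper tail of the noise. Provided that $L\le n/\log n$, the worst-case expected number of iterations on $n$ nodes is $\Theta(L+\log n)$, whether the noise is drawn once or renewed in every iteration. In the same range, the worst-case expected work per edge with renewed noise is $\Theta(L)$. Uniform noise from $[0,1]$ still leaves $\Theta(\sqrt n)$ iterations, and Gaussian noise does not give linear work. A given log-concave noise distribution, when renewed, guarantees linear expected work exactly if its upper tail is exponential.

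## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ nodes, $m$ edges and edge weights $w$. A matching is a set of pairwise disjoint edges. A popular way to find a heavy matching in parallel is the *local max* algorithm [6,8,9]. An edge is *locally maximal* if it is heavier than all edges adjacent to it. Each iteration matches all locally maximal edges and deletes their end points. The result has at least half the optimal weight. The *work* of a run is the number of remaining edges, summed over all iterations.

Birn, Osipov, Sanders, Schulz and Sitchinava [2] analyze equal weights, with ties broken by fresh random noise in every iteration. This is Luby's algorithm [7] on the line graph. They prove that an iteration deletes at least half of the edges in expectation, which gives $O(\log n)$ iterations and $O(m)$ work. They also observe fast shrinking on weighted inputs. For a random order that is drawn only once, Blelloch, Fineman and Shun [3] prove a polylogarithmic bound on the number of iterations, and Fischer and Noever [5] prove $O(\log n)$.

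For arbitrary weights no such bounds hold, since a path with increasing weights takes $\Omega(n)$ iterations. But noise destroys this example. It is thus natural to hope that the bounds of [2] extend to all perturbed weights, in the spirit of smoothed analysis [11]. Noise is also added deliberately. The hypergraph version of local max by Reinstädtler et al. [10] adds uniform noise in every round, and in their experiments the noise is as large as the weights. Their bound on the number of rounds, however, assumes purely random weights. Dey et al. [4] give a smoothed analysis of distributed maximal independent set in which the graph is perturbed. We know of no earlier analysis of local max on perturbed weights.

**Our contributions.** Let $w:E\to[0,1]$ be arbitrary, and let the algorithm compare the *values* $w(e)+X_e$. The $X_e$ are independent with a common log-concave density $\varphi$ and tail $S(x)=\Pr[X_e>x]$. The noise is *fixed* if it is drawn once. It is *renewed* if every iteration replaces it by a fresh sample. Define

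$$L=\min\{\lambda\ge1:\ \varphi(x)\le \lambda S(x)+\lambda^2/n\ \text{ for all }x\}.\tag{1}$$

**Theorem 1.** *For every log-concave noise density the following holds, with absolute constants.*

1. *Give the complete graph on $\{1,\dots,n\}$ the weights $w(uv)=(u+v)/(2n)$. With fixed or renewed noise, with probability at least $1-n^{-2}$, local max needs $\Omega(\min\{L,n/\log n\})$ iterations and $\Omega(m\min\{L,n/\log n\})$ work.*
2. *Some $n$-node graph with equal weights needs $\Omega(\log n)$ expected iterations, with fixed or renewed noise.*
3. *On every $n$-node graph with weights in $[0,1]$, the expected number of iterations is $O(L+\log n)$, with fixed or renewed noise. With renewed noise the expected work is $O(mL)$.*

For a noise scale $\sigma\in[n^{-1/2},1]$ this gives the following worst-case expectations.

| Noise | Iterations (fixed or renewed) | Work per edge (renewed) |
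|---|---|---|
| uniform on $[0,\sigma]$ | $\Theta(\sqrt{n/\sigma})$ | $\Theta(\sqrt{n/\sigma})$ |
| Gaussian, standard deviation $\sigma$ | $\Theta(\sqrt{\log n}/\sigma+\log n)$ | $\Theta(\sqrt{\log n}/\sigma)$ |
| exponential, mean $\sigma$ | $\Theta(1/\sigma+\log n)$ | $\Theta(1/\sigma)$ |

The hard instances do not depend on the noise. Section 2 proves the two lower bounds and then the upper bounds. Section 3 evaluates $L$.

## 2 Perturbed Local Max

We take $\varphi$ to be positive and continuous on an open interval and zero elsewhere. It is bounded, so $L$ is finite. Both $S$ and $1-S$ are log-concave [1]. Hence the *hazard rate* $h=\varphi/S$ is nondecreasing, where $h=\infty$ if $S=0$, and $\varphi/(1-S)$ is nonincreasing. The second fact implies

$$\varphi(x)\ge\varphi(y)/2\qquad\text{if }x\le y\text{ and }S(x)\le1/2.\tag{2}$$

The main lower bound holds for all induced subgraphs at once. We therefore need not track how earlier iterations bias the remaining noise.

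**Lemma 1.** *Let $L\ge2$, $\lambda=\min\{L,n\}/2$ and $k=\lceil350n/\lambda+4\log_2n\rceil$. Perturb the instance of Theorem 1(1). With probability at least $1-n^{-3}$, every induced subgraph has fewer than $3k$ locally maximal edges.*

*Proof.* Put $\eta=\lambda/n\le1/2$ and choose $x_*$ with $S(x_*)=\eta$. Since $1\le\lambda<L$, some $x_0$ has $\varphi(x_0)>\lambda S(x_0)+\lambda\eta$. If $x_0\le x_*$, then $h(x_*)\ge h(x_0)\ge\lambda$. Otherwise (2) gives $\varphi(x_*)\ge\lambda\eta/2$. In both cases

$$h(x_*)\ge\lambda/2.\tag{3}$$

By (2) and (3), the density is at least $\lambda\eta/4$ between the median and $x_*$. Together with the monotonicity of $h$ this gives, for $i\ge0$,

$$S\Big(x_*+\frac i{4n}\Big)\le\eta\exp(-\eta i/8),\qquad S\Big(x_*-\frac i{4n}\Big)\ge\psi(i):=\min\Big\{\frac12,\frac{\eta^2i}{16}\Big\}.$$

Fix a node $z_0$. We exclude two events.

Call an edge $uv$ with $v<u<z_0$ *lucky* if $X_{uv}>x_*+(z_0-v)/(4n)$. The expected number of lucky edges is at most $\sum_{i\ge1}i\eta\exp(-\eta i/8)\le64/\eta$. By independence, the probability of having $k$ lucky edges is at most $(64/\eta)^k/k!\le2^{-k}$.

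Call an edge $uz$ with $u<z_0\le z$ *weak* if $X_{uz}<x_*-(z-u)/(4n)$. This has probability at most

$$\exp(-\psi(z-u))\le\exp\big(-\tfrac12\psi(z_0-u)-\tfrac12\psi(z-z_0)\big).$$

Consider the event that there are $k$ nodes $u<z_0$ and $k$ nodes $z\ge z_0$ with all $k^2$ edges between them weak. Its probability is at most $(R^k/k!)^2$, where

$$R=\sum_{i=0}^{n-1}\exp(-k\psi(i)/2)\le n\exp(-k/4)+1+\frac{32}{k\eta^2}\le\frac k{100}.$$

So this probability is also at most $2^{-k}$. With probability at least $1-2n2^{-k}\ge1-n^{-3}$, neither event occurs for any $z_0$.

Now suppose that an induced subgraph has $3k$ locally maximal edges. Let $Z$ consist of its $k$ largest nodes and let $z_0=\min Z$. At most $k$ of the locally maximal edges touch $Z$, and fewer than $k$ of the others are lucky. Take $k$ of the rest. For each such edge $uv$ with $v<u$, and each $z\in Z$, the edge $uz$ has smaller value than $uv$. Thus

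$$X_{uz}<X_{uv}-\frac{z-v}{2n}\le x_*+\frac{z_0-v}{4n}-\frac{z-v}{2n}\le x_*-\frac{z-u}{4n}.$$

All these $k^2$ edges are weak, a contradiction. ∎

The remaining graph is always an induced subgraph. So every iteration deletes fewer than $6k$ nodes. For renewed noise, apply the lemma to each of the at most $n$ noise samples. During the first $\lceil n/(12k)\rceil$ iterations, at least half of the nodes and a constant fraction of the edges are present. This proves Theorem 1(1), which is trivial for $L<2$.

**Lemma 2.** *Let $r_0=\lfloor\sqrt n\rfloor$. On $r_0$ disjoint copies of $K_{r_0}$ with equal weights, the expected number of iterations is $\Omega(\log n)$, with renewed or fixed noise.*

*Proof.* With renewed noise, an edge of $K_r$ is matched with probability $1/(2r-3)$. The number $r'$ of unmatched nodes therefore satisfies $\mathbb E[r'+2]\ge(r+2)/2$, and this also holds for $r\le1$. After $\lfloor\log_2(r_0/6)\rfloor$ iterations a copy has at least four unmatched nodes in expectation. It then has an edge with probability at least $3/r_0$. The copies are independent, so with constant probability one of them still has an edge.

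With fixed noise, local max computes the same matching as the greedy algorithm that scans the edges by decreasing value. Follow this scan on one copy, and put a token on any node. Once the token's node $z$ is matched, the token moves along the next scanned edge from $z$ to an unmatched node $u$. Local max can match $u$ only after deleting the edge $zu$, hence in a later iteration than $z$.

Two kinds of events alternate: the token's node is matched, and the token moves. Suppose that $r\ge2$ nodes are unmatched. No edge among them, and no edge from the token to one of them, has been scanned. So an event occurs by the next match with probability $2/r$ if the token's node is unmatched, and $r/(r+\binom r2)=2/(r+1)$ otherwise. Summing over $r=r_0,r_0-2,\dots$ gives $\Omega(\log n)$ expected events. The number of iterations is at least half the number of events. ∎

### 2.1 $O(mL)$ work with renewed noise

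Both upper bounds measure values on a new scale. Put

$$\varepsilon=L/n,\qquad\bar h=\min\{h,L\},\qquad a(x)=\exp\int_{-\infty}^x\bar h(y)\,dy,$$

and let $S_e(x)=S(x-w(e))$ be the tail of the value of $e$. We have

$$\varphi(x-w(e))\le\bar h(x)\,(S_e(x)+\varepsilon).\tag{4}$$

If $\bar h(x)=h(x)$ this follows from the monotonicity of $h$, and otherwise from (1). Differentiating and using (4) shows that

$$(S_e(x)+\varepsilon)\,a(x)\ \text{ is nondecreasing in }x.\tag{5}$$

Furthermore,

$$\frac1{S(x)+\varepsilon}\le a(x)\le\frac{\exp(L)}{S(x-1)}.\tag{6}$$

The left inequality is (5) for weight zero. The right one follows from $\int_{-\infty}^{x-1}h=-\ln S(x-1)$.

The number of edges need not shrink by a constant factor per iteration, as Lemma 1 shows. We replace it by a potential that does. For a non-isolated node $v$, let $\theta_v$ be the unique solution of $\sum_{e\ni v}S_e(\theta_v)=1/2$. Give these nodes ranks $r(v)=0,1,\dots$ in order of increasing $\theta_v$, and define

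$$\Phi_v=a(\theta_v)(1+4\varepsilon)^{r(v)},\qquad\Phi=\sum_v\Phi_v.$$

The next lemma is a weighted form of the edge counting in [2,7].

**Lemma 3.** *A graph with $m$ edges and at most $n$ nodes has $m/L\le\Phi\le4m\exp(5L)$. After one iteration with fresh noise, the expected potential is at most $\frac{31}{32}\Phi$.*

*Proof.* A node $v$ of degree $d\ge1$ has $dS(\theta_v)\le1/2\le dS(\theta_v-1)$ and $\varepsilon\le L/d$. By (6), $d/(2L)\le a(\theta_v)\le2d\exp(L)$. The first claim follows because $(1+4\varepsilon)^n\le\exp(4L)$.

Write each edge as $e=uv$ with $r(u)>r(v)$, and let $Y=\sum_eS_e(\theta_u)\Phi_u$. By (5),

$$S_e(\theta_v)\Phi_v\le S_e(\theta_u)\Phi_u+\varepsilon\,a(\theta_u)(1+4\varepsilon)^{r(v)}.$$

For fixed $u$, the last terms form part of a geometric series and add up to at most $\Phi_u/4$. Hence

$$\frac\Phi2=\sum_e\big(S_e(\theta_u)\Phi_u+S_e(\theta_v)\Phi_v\big)\le2Y+\frac\Phi4,$$

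so $Y\ge\Phi/8$.

The edge $e$ is matched if its value exceeds $\theta_u$, no other value at $u$ does, and no other value at $v$ does. These three events are independent. The last two have probability at least $1/2$ each, since $\theta_v\le\theta_u$. So the matched nodes carry potential at least $Y/4\ge\Phi/32$ in expectation.

Finally, deleting edges does not increase any threshold. Among the remaining non-isolated nodes, the $i$-th smallest new threshold is therefore at most the $i$-th smallest old one. The latter had rank at least $i-1$. Thus the new potential is at most the sum of the old terms $\Phi_v$ of these nodes. ∎

After $j$ iterations, the expected number of edges is at most

$$m\cdot\min\{1,\ 4L\exp(5L)(31/32)^j\}.$$

Summing over $j$ gives expected work $O(mL)$. Markov's inequality gives $O(L+\log n)$ expected iterations.

### 2.2 $O(L+\log n)$ iterations with fixed noise

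We count dependency chains, as in [3,5]. From Fischer and Noever [5] we also take the idea that a node with many ways to continue a chain was unlikely to survive a slightly earlier time window. Their proof is for a uniformly random order. Here every edge has its own distribution, and many edges can become available at once. We handle this by splitting chains into paths, which we count with a Cauchy–Schwarz recursion.

Assume $\varepsilon\le1/30$, since otherwise the trivial bound of $n/2$ iterations suffices.

**Times.** Give $e$ the *time* $\tau_e=-\ln a(w(e)+X_e)<0$. The function $a$ is strictly increasing on the possible values, so larger values have earlier times. At $s=-\ln a(x)$, the distribution function and density of $\tau_e$ are

$$F_e(s)=S_e(x),\qquad\rho_e(s)=\varphi(x-w(e))/\bar h(x).$$

Let $T=\lceil L+4\ln n\rceil$. By (6), $\tau_e\ge\ln S(X_e)-L$, and $S(X_e)$ is uniform on $[0,1]$. So all times lie in $[-T,0)$ with probability at least $1-n^{-2}$.

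For an integer $i<0$, *phase* $i$ is the interval $[i,i+1)$. Call $e$ *old at $i$* if $F_e(i-1)\ge\varepsilon$, and *young at $i$* otherwise. Put $b_e(i)=\inf_{s\in[i-1,i]}\rho_e(s)$.

**Lemma 4.** *Let $i\le t<0$. If $e$ is old at $i$, then $\rho_e(t)\le2\exp(t-i+1)\,b_e(i)$. If $e$ is young at $i$, then $\rho_e(t)\le2\exp(t-i+1)\,\varepsilon$ and $F_e(i+1)\le1/2$.*

*Proof.* For a young edge, (4) and (5) give $\rho_e(t)\le F_e(t)+\varepsilon\le2\varepsilon\exp(t-i+1)$. Both claims follow.

For an old edge, take $s\in[i-1,i]$, and let $x\le x'$ be the values corresponding to $t$ and $s$. It suffices to show $K(x)\le2K(x')$ for $K(y)=a(y)\varphi(y-w(e))/\bar h(y)$.

Where $h\le L$ we have $a=1/S$. There $K(y)=\varphi(y-w(e))/\varphi(y)$, which is nondecreasing by log-concavity. Where $h\ge L$ and $y\le x'$, we have $K(y)=h(y-w(e))S_e(y)a(y)/L$. The first factor is nondecreasing, and (5) with $S_e(x')\ge\varepsilon$ gives $S_e(y)a(y)\le2S_e(x')a(x')$. If $x$ and $x'$ lie in different regions, combine the two bounds at an intermediate point with $h=L$. ∎

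**Histories.** Run the greedy algorithm in order of time. We also allow time $\infty$, which means that the edge is absent. The *history* consists of the resulting matching $M$ and the times $t_f$ of its edges. Let $D_e$ be the first time at which an end point of $e$ is matched, or $\infty$ if there is none. The edge $e$ is *alive at $s$* if $D_e\ge s$.

For any independent times whose finite values are almost surely distinct, the law of the history is

$$\prod_{f\in M}\Pr[\tau_f\in dt_f]\ \prod_{e\notin M}\Pr[\tau_e\ge D_e].\tag{7}$$

Given the history, the times of the unmatched edges are independent, each conditioned on $\tau_e\ge D_e$.

Define the following function of the history, always using the original $F_e$ and reading $0/0$ as $0$:

$$\Lambda(s,t)=\sum_e\int_s^t\mathbf 1[y<D_e]\,\frac{\rho_e(y)}{1-F_e(y)}\,dy.$$

Write $\Lambda=\Lambda(-\infty,0)$. Replacing every tail $1-F_e$ by its square root multiplies (7) by $2^{-|M|}\exp(\Lambda/2)$. This quantity therefore has expectation at most one, and $\Pr[\Lambda>4n]\le\exp(-n)$.

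A *profile* is a vector $\mu=(\mu_{-T},\dots,\mu_{-1})$ of positive integers with sum at most $5T$. There are at most $2^{5T}$ profiles. A history *obeys* $\mu$ if $\Lambda(i-1,i)\le\mu_i/\varepsilon$ for all these $i$. Every history with $\Lambda\le4n$ obeys the profile $\mu_i=\lfloor\varepsilon\Lambda(i-1,i)\rfloor+1$.

**Paths.** Fix the following data:

- a profile $\mu$ and phases $-T\le i_1\le\dots\le i_q\le-1$;
- a set $A\subseteq\{1,\dots,q\}$ of *start indices*, containing $1$ if $q\ge1$, and a subset $J\subseteq A\setminus\{1\}$;
- times $t_j\in[i_j,\infty]$ for all $j$ and $t'_j\ge i_j$ for $j\in J$, the finite ones being distinct.

A *skeleton* $P$ is a sequence of oriented edges $e_j=(u_j,v_j)$, $1\le j\le q$, forming node-disjoint simple paths. A new path starts at each $j\in A$, and $u_j=v_{j-1}$ for all other $j$. For $j\in J$ we require that $v_{j-1}u_j$ is an edge that is young at $i_j$. We call it the *link* of $j$.

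Let $Q_P$ be the law in which $e_j$ has time $t_j$, the link of $j$ has time $t'_j$, and all other edges keep their distributions. Let $\mathcal E_P$ be the event that the history obeys $\mu$ and every $e_j$ is alive at $i_j$. Put $b(P)=\prod_jb_{e_j}(i_j)$.

**Lemma 5.** $\displaystyle\sum_Pb(P)\,Q_P(\mathcal E_P)\le64^q\,\Pi$, *where* $\displaystyle\Pi=\prod_{j\in A}\frac{\mu_{i_j}}\varepsilon$.

*Proof.* For $j\notin A$, let $E_j$ be the set of edges from $u_j$ to nodes not covered by $e_1,\dots,e_{j-1}$. These sets are pairwise disjoint and contain no links. The only skeleton edge in $E_j$ is $e_j$.

For $0\le\delta\le1/2$, obtain $Q_P^\delta$ from $Q_P$ as follows: an edge of $E_j\setminus\{e_j\}$ whose time falls into $[i_j-\delta,i_j)$ gets time $\infty$ instead. Let

$$N(\delta)=\sum_Pb(P)\,Q_P^\delta(\mathcal E_P).$$

On $\mathcal E_P$, no edge of $E_j$ is matched before $i_j$. Increasing $\delta$ thus leaves the first product in (7) unchanged and can only increase the second. In particular $N(0)\le N(1/4)$.

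Now let $1/4\le\delta<\delta+\gamma\le1/2$ and $s_j=i_j-\delta$. Define

$$\omega_j(e)=\frac{b_e(i_j)}{1-F_e(s_j)},\qquad W_j=\sum_{\substack{e\in E_j\\ \text{alive at }s_j}}\omega_j(e),\qquad Z_P=\prod_{j\notin A}\exp(\gamma W_j/2-1).$$

We have $\omega_j(e)\le4$ because $1-F_e(s_j)\ge\delta\,b_e(i_j)$. We prove the two inequalities

$$\sum_Pb(P)\,\mathbb E_{Q_P^\delta}[\mathbf 1_{\mathcal E_P}Z_P]\le N(\delta+\gamma),\tag{8}$$

$$\sum_Pb(P)\,\mathbb E_{Q_P^\delta}[\mathbf 1_{\mathcal E_P}/Z_P]\le(4/\gamma)^q\,\Pi.\tag{9}$$

For (8), fix a history in $\mathcal E_P$ and an unmatched edge $e\in E_j\setminus\{e_j\}$ that is alive at $s_j$. Under $Q_P^\delta$, its factor in (7) is at most $1-F_e(s_j)$. Passing to $\delta+\gamma$ adds at least $\gamma b_e(i_j)$ to this factor. So the factor is multiplied by at least $1+\gamma\omega_j(e)\ge\exp(\gamma\omega_j(e)/2)$. This applies to all edges counted in $W_j$ except $e_j$ and at most one matched edge. The total gain from $E_j$ is at least $\exp(\gamma(W_j-8)/2)\ge\exp(\gamma W_j/2-1)$, which proves (8).

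For (9), ignore skeletons with $b(P)=0$. We realize all the laws on one sample $\tau$ of the original times. Given $P$, modify $\tau$ for each $j$ as follows.

- The edge $e_j$ gets its prescribed time if its original time is at least $s_j$. The same rule applies to the link of $j$, if there is one.
- If $j\notin A$, the edges of $E_j\setminus\{e_j\}$ with time in $[s_j,i_j)$ get time $\infty$.

Conditioned on all prescribed times being assigned, the result has law $Q_P^\delta$. By Lemma 4, this condition has probability at least $2^{-|J|}\prod_j(1-F_{e_j}(s_j))$. So the left side of (9) is at most

$$\mathbb E_\tau\sum_P2^{|J|}\,\frac{\mathbf 1_{\mathcal E_P}}{Z_P}\prod_j\omega_j(e_j),$$

where each term is evaluated on its own modified history.

Fix $\tau$. The modifications for indices $j,\dots,q$ only replace times that are at least $s_j$ by other such times. Hence the history before $s_j$ is determined by $e_1,\dots,e_{j-1}$. So are $W_j$, $\Lambda(i_j-1,s_j)$ and the set of edges alive at $s_j$. Weaken $\mathcal E_P$ to the conditions that, for every $j$, the edge $e_j$ is alive at $s_j$ and $\Lambda(i_j-1,s_j)\le\mu_{i_j}/\varepsilon$. We can then sum over $e_q,e_{q-1},\dots,e_1$ in turn.

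An index $j\notin A$ contributes at most $W_j\exp(1-\gamma W_j/2)\le2/\gamma$. For $j\in A$, an edge $e$ that is alive at $s_j$ and has $\omega_j(e)>0$ adds

$$\ln\frac{1-F_e(i_j-1)}{1-F_e(s_j)}\ge\ln\Big(1+\frac{\omega_j(e)}2\Big)\ge\frac{\omega_j(e)}4$$

to $\Lambda(i_j-1,s_j)$. With a factor two for the orientation and another for the link, this index contributes at most $16\mu_{i_j}/\varepsilon\le(4/\gamma)\mu_{i_j}/\varepsilon$. This proves (9).

By Cauchy–Schwarz, (8) and (9) give

$$N(\delta)^2\le(4/\gamma)^q\,\Pi\,N(\delta+\gamma).$$

Apply this with $\delta=1/2-2^{-r-2}$ and $\gamma=2^{-r-3}$ for $r=0,1,\dots$. Since $N$ is bounded, we obtain

$$N(1/4)\le\prod_{r\ge0}\big(2^{(r+5)q}\,\Pi\big)^{2^{-r-1}}=64^q\,\Pi.\qquad∎$$

**Lemma 6.** *With fixed noise, local max ends after $O(T)$ iterations with probability $1-O(n^{-2})$.*

*Proof.* An edge matched in iteration $j\ge2$ had an adjacent edge with earlier time in iteration $j-1$. That edge was deleted because its other end point was matched in iteration $j-1$, by an edge with still earlier time. So a run with more than $k$ iterations contains a *chain*

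$$f_0,g_1,f_1,\dots,g_k,f_k$$

with increasing times, where all $f_j\in M$ and $g_j$ joins an end point of $f_{j-1}$ to one of $f_j$. Up to an error probability of $n^{-2}+\exp(-n)$, we need only count chains with times in $[-T,0)$ in histories that obey a profile.

The *type* of a chain records:

- a profile $\mu$ obeyed by the history, and the phase $p_j$ of each $f_j$;
- whether $g_j$ is old at $p_{j-1}$, and whether $f_j$ is old at $p_j$;
- whether $g_j$ and $g_{j+1}$ meet $f_j$ in the same node.

There are $2^{O(k+T)}$ types. Fix one. From now on, "old" and "young" refer to these phases. Let $k_i$ be the number of $j$ with $p_j=i$, and let $y$ be the number of young $g_j$.

First condition on the history. Take a candidate chain of this type whose edges $f_j$ lie in $M$ and have increasing times. Put $\Delta_j=t_{f_j}-t_{f_{j-1}}$. Inside a phase with $k_i\ge1$ there are $k_i-1$ gaps. They sum to at most one, so their product is at most $1/(k_i-1)!\le2^{k_i}/k_i!$. The other gaps have product at most $\exp(T)$.

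The conditional probability that every $g_j$ falls into its gap is

$$\prod_j\frac{F_{g_j}(t_{f_j})-F_{g_j}(t_{f_{j-1}})}{1-F_{g_j}(D_{g_j})}.$$

By Lemma 4, the $j$-th numerator is at most $2\exp(2+p_j-p_{j-1})\Delta_j$ times $b_{g_j}(p_{j-1})$ if $g_j$ is old, and times $\varepsilon$ if it is young. In the young case the denominator is at least $1/2$. So the probability is at most

$$\frac{2^{O(k+T)}\,\varepsilon^y}{\prod_ik_i!}\prod_{g_j\text{ old}}\frac{b_{g_j}(p_{j-1})}{1-F_{g_j}(D_{g_j})}.\tag{10}$$

Next we extract a skeleton. Call $f_j$ *crossed* if $g_j$ and $g_{j+1}$ are both old and meet it in different nodes. The old $g_j$, with phases $p_{j-1}$, and the old crossed $f_j$, with phases $p_j$, form a skeleton $P$ in the order of the chain. Its links are the young crossed $f_j$. The type determines the phases, $A$, $J$ and $q\le2k$.

Let $r$ be the number of $f_j$ that have no old neighbor in the chain. Cutting the chain at the young $g_j$ leaves $y+1$ pieces. Of these, $r$ are single edges, and each of the others has one more path than it has links. Therefore

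$$|A|=|J|+y+1-r.\tag{11}$$

The history and $P$ determine all $f_j$ except those $r$, whose order is fixed by their times. Each young $g_j$ then has at most four choices. So at most $4^y\binom nr$ candidates share a history and a skeleton.

We now take the expectation over the history. Every candidate with skeleton $P$ has its history in $\mathcal E_P$. By (7), the denominators $1-F_{g_j}(D_{g_j})$ in (10) are absorbed by passing to the law in which the old $g_j$ have time $\infty$. In that law, condition on the times of the crossed $f_j$. Each ranges over a phase of length one. By Lemma 4, its density there is $O(b_{f_j}(p_j))$ if $f_j$ is old, and $O(\varepsilon)$ if it is a link. The conditioned law is $Q_P$, so Lemma 5 bounds the sum over $P$ for almost every choice of these times.

The expected number of chains of our type is thus at most

$$\frac{2^{O(k+T)}}{\prod_ik_i!}\binom nr\varepsilon^{\,y+|J|}\prod_{j\in A}\frac{\mu_{i_j}}\varepsilon.$$

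By (11), the powers of $\varepsilon$ combine to $\varepsilon^{r-1}$, and $\binom nr\varepsilon^{r-1}\le n\exp(L)\le\exp(T)$. Every path starts with some $g_j$, so at most $k_i$ start indices have phase $i$. By the multinomial theorem, the expression is at most

$$2^{O(k+T)}\prod_i\frac{\mu_i^{k_i}}{k_i!}\le2^{O(k+T)}\,\frac{(5T)^{k+1}}{(k+1)!}.$$

Summing over all types preserves the form of this bound. For $k=CT$ with a sufficiently large absolute constant $C$, it is at most $\exp(-T)\le n^{-4}$. ∎

There are never more than $n/2$ iterations, so their expected number is $O(T)=O(L+\log n)$. This completes the proof of Theorem 1.

## 3 Noise Distributions

We evaluate (1) for large $n$ and $\sigma\in[n^{-1/2},1]$. In all three cases $L\le n/\log n$, so Theorem 1 yields the table in the introduction.

*Uniform noise* on $[0,\sigma]$ has density $1/\sigma$ at points where $S$ is arbitrarily small. Hence $L=\sqrt{n/\sigma}$.

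*Gaussian noise* with standard deviation $\sigma$ has $h(x)=\Theta(\sqrt{\ln(1/S(x))}/\sigma)$ above the median. Inequality (3) gives $L=O(\sqrt{\log n}/\sigma)$, and in particular $L/n\le n^{-1/3}$. At the point with $S(x)=L/n$, definition (1) gives $h(x)\le2L$. Hence $L=\Theta(\sqrt{\log n}/\sigma)$.

*Exponential noise* with mean $\sigma$ has $\varphi=S/\sigma$ on its support. The condition in (1) becomes $\lambda+\lambda^2/n\ge1/\sigma$, so $L=\Theta(1/\sigma)$.

The first and last cases are extremal. If $\sup\varphi=1/\sigma$, then (1) implies $L+L^2/n\ge1/\sigma$ and $L\le\sqrt{n/\sigma}$.

The advantage of exponential noise does not come from distorting the weights more. With mean $\sigma/(5\ln n)$, all perturbations in a run lie in $[0,\sigma]$ with probability at least $1-n^{-2}$. Yet the expected number of iterations is $O(\sigma^{-1}\log n)$, compared with $\Theta(\sqrt{n/\sigma})$ in the worst case for uniform noise on the same interval.

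Finally, keep the density fixed and let $n$ grow. By (1), $L$ stays bounded if $h$ is bounded and tends to infinity otherwise. Since $h$ is nondecreasing, it is bounded exactly if $S(x)=\exp(-\Theta(x))$ for $x\to\infty$. By Theorem 1, these are exactly the log-concave distributions for which renewed noise guarantees expected work $O(m)$ on all graphs with weights in $[0,1]$.

## 4 Conclusions

For weights in $[0,1]$ and a given log-concave noise distribution, the linear work bound of Birn et al. extends to perturbed weights only if the noise has an exponential upper tail. Their logarithmic bound on the number of iterations survives Gaussian noise of constant scale. It fails by a polynomial factor for uniform noise, even when the noise is as large as the weights.

Three questions are not settled here. For fixed noise and $L=o(\log n)$, we only place the worst-case expected work per edge between $\Omega(L)$ and $O(\log n)$. For $L>n/\log n$, a gap of up to a logarithmic factor remains between our lower bound and the trivial bound of $n/2$ iterations. Our main instance is also dense. Disjoint copies of it give lower bounds in terms of the maximum degree, but we do not determine the worst case for sparse graphs.
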